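# Periodicity and Belief Complexity in Kalman Filtering via Information Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-based triggering runs a Kalman filter over a network by letting a sensor transmit only when its reading is hard to predict. The error covariance then follows a Riccati recursion that switches according to its own state. Trimpe and D'Andrea (2014) saw this recursion converge to periodic solutions in simulations and proved convergence for unstable scalar systems. We settle the multivariate question, stating the trigger as the conditional entropy test of compressed Gaussian process bandits. For every detectable and stabilizable model, with any number of sensors, there is an exceptional set of Hausdorff dimension zero. If no threshold lies in it, finitely many periodic solutions attract all initial covariances. Exceptions are unavoidable: we give a stable model with rational data and rational thresholds in which every binary sequence occurs as a transmission pattern. We also bound the trade-off between transmission rate and accuracy from both sides.

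## 1 Introduction

Event-based estimation tracks a dynamical system with sensors that report only some of their readings. It is used where communication is scarce, as in networked control and battery-powered sensing.

Concretely, consider a state $x_t\in\mathbb R^n$ observed by $m$ sensors,
$$x_{t+1}=Ax_t+w_t,\qquad y_{j,t}=C_jx_t+v_{j,t},\tag{1.1}$$
and let $P_t$ be the covariance of $x_t$ given the readings transmitted before time $t$. Under *variance-based triggering* (Trimpe and D'Andrea, 2014), a sensor transmits when the prediction variance of its reading exceeds a threshold. The set $J(P_t)$ of transmitting sensors selects a Riccati map, so
$$P_{t+1}=F_{J(P_t)}(P_t).\tag{1.2}$$
The question is whether (1.2) converges to a periodic solution. When it does, the event logic can be replaced asymptotically by a timetable and a finite list of gains, both computed offline.

Trimpe and D'Andrea observed such convergence numerically and proved it, under further assumptions, for an unstable scalar system. Dance and Silander (2019) described scalar threshold schedules by mechanical words. In their description, uncountably many thresholds give Sturmian, and hence aperiodic, schedules. For vector states, the optimal scheduling cost can be approximated by periodic schedules (Zhao et al., 2014), but this does not determine the behavior of (1.2). To our knowledge, the multivariate question has remained open.

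One may also view (1.2) as a piecewise contraction. Typical periodicity of such maps is known on the interval (Nogueira et al., 2014), with zero-dimensional exceptional sets in affine families (Gaivão, 2022). In higher dimensions, it is known when the branches themselves may be perturbed (Catsigeras and Budelli, 2011; Jain and Liverani, 2025). Gaivão and Pires (2024) give sufficient criteria and apply them to affine maps on generic polyhedral partitions. Here the branches are nonlinear, possibly noninvertible, and fixed by the model. Only the thresholds are free, and there may be just one. Moreover, contraction does not prevent exponentially many switching sequences (Kruglikov and Rypdal, 2006).

We state the trigger in the entropy form of Bedi et al. (2020), who admit a sample to a Gaussian process posterior only if its conditional entropy exceeds a threshold. Their test does not use the value of the sample, and every sample is either retained or already predictable. A covering argument, adapted from Engel et al. (2004), then shows that the belief has finite complexity.

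Under (1.1), new uncertainty keeps arriving, so infinitely many samples may be retained. We show that the number of limiting covariances is nevertheless finite. The retained-or-predictable alternative confines the filter to a compact set, and we cover the reachable part of that set by small balls indexed by recent decisions. Our contributions are the following.

- Outside a countable set of threshold values, the number of possible schedules grows subexponentially (Sec. 3).
- Outside a set of Hausdorff dimension zero, every trajectory converges to one of finitely many periodic solutions (Sec. 3).
- For unstable hyperbolic models with scalar sensors, sequential thresholding with a large threshold attains the best variance for its transmission rate, up to a constant factor (Sec. 3).
- At an explicit rational threshold, variance-based triggering is chaotic (Sec. 4).

Several ingredients have precedents. Lemma A.2 uses the stability argument of Anderson and Moore (1981). Counting itineraries through their multiplicity at discontinuities follows Buzzi (2001). Chazelle (2015) used linear elimination to show that many near-ties constrain a threshold in piecewise linear systems. Our Lemma B.1 is a nonlinear counterpart based on the Hilbert basis theorem.

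## 2 Thresholded Kalman Filters

**Gauss–Markov Model:** In (1.1), the initial state is Gaussian, $w_t\sim\mathcal N(0,Q)$, and $v_{j,t}\sim\mathcal N(0,R_j)$ with $R_j\succ0$. All are independent, and readings may be vectors. Let $C$ stack the $C_j$. Throughout, $(A,C)$ is detectable and $(A,Q^{1/2})$ is stabilizable. A matrix is *stable* if its spectral radius is below one.

Let $\mathbb S$ be the cone of positive semidefinite $n\times n$ matrices. For $J\subseteq[m]$, put $\Omega_J=\sum_{j\in J}C_j^\top R_j^{-1}C_j$. The posterior covariance and the next prediction covariance are
$$\Pi_J(P)=(I+P\Omega_J)^{-1}P,\qquad F_J(P)=A\,\Pi_J(P)A^\top+Q.\tag{2.1}$$

**Transmission Statistic:** Given earlier transmissions and the current readings of a set $S\not\ni j$, the entropy of $y_{j,t}$ exceeds that of its noise by $\frac12\log h_{j,S}(P_t)$, where
$$h_{j,S}(P)=\det\big(I+R_j^{-1}C_j\Pi_S(P)C_j^\top\big).\tag{2.2}$$

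> **Algorithm 1: Thresholded Kalman filter**
>
> For $t=0,1,\dots$:
> 1. Set $J_t=\emptyset$.
> 2. For $j=1,\dots,m$, take $S=\emptyset$ (*simultaneous version*) or $S=J_t$ (*sequential version*). If $\frac12\log h_{j,S}(P_t)>\epsilon_j$, transmit $y_{j,t}$ and add $j$ to $J_t$.
> 3. Update the mean and set $P_{t+1}=F_{J_t}(P_t)$.

**Remark 2.1.** For scalar readings, the simultaneous test is $C_jP_tC_j^\top>R_j(e^{2\epsilon_j}-1)$. Up to the parametrization of the threshold and the treatment of equality, this is variance-based triggering. The sequential version updates the posterior after each accepted sample, as Bedi et al. do.

**Threshold Rules:** We treat both versions together. A *threshold rule* consists of a map $\pi:2^{[q]}\to2^{[m]}$ and rational functions $h_1,\dots,h_q$ whose denominators do not vanish on $\mathbb S$. For $\theta\in\mathbb R^q$, a *$\theta$-trajectory* is a sequence $(P_t,B_t)_{t\ge0}$ with $P_0\in\mathbb S$ and
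$$\{i:h_i(P_t)>\theta_i\}\subseteq B_t\subseteq\{i:h_i(P_t)\ge\theta_i\},\qquad P_{t+1}=F_{\pi(B_t)}(P_t).\tag{2.3}$$
Its *schedule* is $J_t=\pi(B_t)$. Time $t$ is a *tie* if $h_i(P_t)=\theta_i$ for some $i$. Ties may be broken arbitrarily. Algorithm 1 is the rule with statistics $h_{j,S}$ and thresholds $e^{2\epsilon_j}$.

A rule is *confining* if, for each $\Theta\ge1$, there is a compact set $\mathcal K\subset\mathbb S$ such that all trajectories with $\|\theta\|_\infty\le\Theta$ have two properties:

- they reach $\mathcal K$ in a time that is bounded on bounded sets of $P_0$;
- once in $\mathcal K$, they stay there.

Lemma A.1 shows that both versions of Algorithm 1 are confining. It also shows that every rule is confining when $A$ is stable.

## 3 Balancing Accuracy and Complexity

We first bound the number of schedules that a rule can generate.

**Theorem 3.1 (Schedule complexity).** *For every confining rule there is a countable set $E\subset\mathbb R$ with the following property. If no coordinate of $\theta$ lies in $E$, then the $\theta$-trajectories starting in any bounded set generate at most $e^{o(N)}$ schedules of length $N$. If the model and the statistics have algebraic coefficients, then $E$ consists of algebraic numbers.*

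The proof is in Appendix B. Because the filter forgets its initial condition, a long common history of decisions places trajectories in one small ball. They can then separate only near a tie. We show that infinitely many ties force a threshold to equal a number specified by finitely many equations, and there are only countably many such numbers.

By the Hermite–Lindemann theorem, $e^{2\epsilon}$ is transcendental for rational $\epsilon\neq0$. For a rational model, Theorem 3.1 therefore covers every choice of positive rational entropy thresholds. Our main result goes further and gives periodicity.

**Theorem 3.2 (Periodicity).** *For every confining rule there is a set $Z\supseteq E$ of Hausdorff dimension zero in $\mathbb R$ such that the following hold whenever no coordinate of $\theta$ lies in $Z$.*

1. **(Finite memory)** *There are an integer $N$ and a map $\Lambda$ such that every $\theta$-trajectory satisfies $B_t=\Lambda(B_{t-N},\dots,B_{t-1})$ for all large $t$.*
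2. **(Finite belief complexity)** *There are finitely many periodic $\theta$-trajectories. For every $\theta$-trajectory, one of them, $(\bar P_t,\bar B_t)$, satisfies $B_t=\bar B_t$ for all large $t$, and $\|P_t-\bar P_t\|\to0$ exponentially.*
3. **(Robustness)** *Statements 1 and 2 hold for all thresholds near $\theta$, with the same periodic trajectories.*

The proof is in Appendix C. Each history of length $N$ confines each statistic to an exponentially short interval, and there are subexponentially many histories. Almost every threshold misses all these intervals, and the history then determines the next decision.

**Corollary 3.3.** *For every detectable and stabilizable model and either version of Algorithm 1, there is a set $Z'\subset\mathbb R$ of Hausdorff dimension zero with the following property. If no $\epsilon_j$ lies in $Z'$, then from every $P_0\succeq0$ the schedule is eventually periodic, and $P_t$ converges exponentially to one of finitely many periodic solutions.*

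This follows from Lemma A.1 and Theorem 3.2 with $Z'=\frac12\log(Z\cap(0,\infty))$, since locally Lipschitz maps do not increase Hausdorff dimension. By Remark 2.1, it answers the question about (1.2). The model need not be generic, and all sensors may share one threshold.

Theorem 3.2 covers other schedulers too. If $A$ is stable, choosing the sensor that maximizes $\frac12\log h_{j,\emptyset}(P_t)-p_j$ gives an eventually periodic schedule for almost all prices $p_j$. The statistics in this case are the ratios $h_{j,\emptyset}/h_{k,\emptyset}$ for $j<k$.

| Thresholds | Guarantee | What can still occur |
|---|---|---|
| All outside $Z$ | Finitely many attracting cycles | Only eventually periodic schedules |
| All outside $E$ | At most $e^{o(N)}$ schedules | Sturmian schedules (Dance and Silander, 2019) |
| Arbitrary | Bounded covariance | At least $2^{N/2}$ schedules (Theorem 4.1) |

*Table 1: The three regimes. In general, $Z$ cannot be taken countable and $E$ cannot be taken empty.*

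Finally, we relate the threshold to the amount of communication. Let $M_T=\sum_{t<T}|J_t|$, and let $\mathsf H=\sum_{|\lambda|>1}\log|\lambda|$, summed over the eigenvalues of $A$ with multiplicity.

**Theorem 3.4 (Rate and accuracy).** *Suppose that the readings are scalar and that $A$ has no eigenvalue on the unit circle. There is a constant $c$, depending only on the model, such that:*

1. *The sequential version with a common threshold $\epsilon>c$ satisfies*
$$\limsup_t\|P_t\|\le c\,e^{2\epsilon},\qquad\limsup_T\frac{M_T}T\le\frac{\mathsf H}{\epsilon-c}.$$
2. *Every deterministic schedule with $\limsup_t\|P_t\|\le e^{2\beta}$, where $\beta\ge0$, satisfies $\liminf_TM_T/T\ge\mathsf H/(\beta+c)$.*

The proof, in Appendix D, charges each transmission $\epsilon$ against the total information gain. The converse uses the entropy argument familiar from data-rate theorems (Nair and Evans, 2004). When $\mathsf H>0$ and $\epsilon$ is large, no deterministic schedule with the same rate improves $\limsup_t\|P_t\|$ by more than a constant factor.

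## 4 A Chaotic Example

Define
$$A_0=\frac1{10}\begin{pmatrix}8&-1&-1\\0&2&2\\0&0&0\end{pmatrix},\quad Q_0=\frac1{100}\begin{pmatrix}50&4&0\\4&92&0\\0&0&100\end{pmatrix},\quad a_1=\begin{pmatrix}1\\0\\0\end{pmatrix},\quad a_2=\begin{pmatrix}1\\-1\\1\end{pmatrix}.$$
Consider the six-dimensional model
$$A=\begin{pmatrix}0&A_0\\I&0\end{pmatrix},\quad Q=\begin{pmatrix}Q_0&0\\0&0\end{pmatrix},\quad C_1=(a_1^\top,0),\quad C_2=(0,a_2^\top),\quad R_1=3,\quad R_2=1.$$
Since $A^2=\operatorname{diag}(A_0,A_0)$, the matrix $A$ is stable. Use simultaneous tests: sensor 1 transmits when $C_1P_tC_1^\top>1$, and sensor 2 transmits when $C_2P_tC_2^\top>23/8$.

**Theorem 4.1 (Chaotic schedules).** *For every binary sequence $(s_t)$ there is a $P_0$ with $\|P_0-I\|\le1/2$ such that sensor 1 transmits at time $2t$ exactly when $s_t=1$. If $(s_t)$ is not eventually periodic, then $P_t$ does not converge to a periodic sequence.*

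The proof is in Appendix E. Using either sensor alone gives the same two-step fixed point, which lies on the threshold of sensor 1. Deviations from that point shrink, while their direction follows an expanding map. This is the mechanism of Kruglikov and Rypdal (2006), realized by Riccati maps.

## 5 Conclusions

For a Gauss–Markov state, information thresholding leaves finitely many limiting covariances at all thresholds outside a set of dimension zero. This proves, in every dimension, the periodicity observed for variance-based triggering, and Section 4 shows that it can fail completely at an exceptional threshold. Our argument uses compactness and gives no explicit bound on the period. Finding such a bound, and deciding whether a given threshold is exceptional, remain open.

# Appendix

## A Preliminaries

**Lemma A.1 (Confinement).** *Both versions of Algorithm 1 are confining. If their thresholds $\theta_i$ are at most $\Theta$, where $\Theta\ge1$, then $\limsup_t\|P_t\|\le c\,\Theta$ for a constant $c$ depending only on the model. If $A$ is stable, every threshold rule is confining.*

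*Proof.* Write $\Pi_t=\Pi_{J_t}(P_t)\preceq P_t$. Each sensor falls in one of two cases.

- If $j$ transmits, then $y_{j,t}$ estimates $C_jx_t$ with error covariance $R_j$. Hence $C_j\Pi_tC_j^\top\preceq R_j$.
- If $j$ is skipped, then $h_{j,S}(P_t)\le\Theta$ for some $S\subseteq J_t$. The eigenvalues of the matrix in (2.2) are at least one, so each is at most $\Theta$. Since $\Pi_t\preceq\Pi_S(P_t)$, we get $C_j\Pi_tC_j^\top\preceq\Theta R_j$.

Thus $\operatorname{tr}(C\Pi_tC^\top)\le\Theta\sum_j\operatorname{tr}R_j$.

By detectability, $A=D+KC$ with $D$ stable. Choose $\mu>0$, $\kappa\in(0,1)$ and $Y\succ0$ with $(1+\mu)D^\top YD\preceq\kappa Y$. Then
$$P_{t+1}\preceq(1+\mu)DP_tD^\top+(1+\mu^{-1})KC\Pi_tC^\top K^\top+Q.$$
Consequently $\operatorname{tr}(YP_{t+1})\le\kappa\operatorname{tr}(YP_t)+b\Theta$ for a constant $b>0$. This gives the bound on $\limsup_t\|P_t\|$, and the set
$$\mathcal K=\{P\in\mathbb S:\operatorname{tr}(YP)\le2b\Theta/(1-\kappa)\}$$
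has the required properties. If $A$ is stable, take $K=0$, so that no bound on $C\Pi_tC^\top$ is needed. ∎

Put $L_J(P)=A(I+P\Omega_J)^{-1}$. Since $\Pi_J(P')=P'(I+\Omega_JP')^{-1}$, subtraction in (2.1) gives
$$F_J(P)-F_J(P')=L_J(P)\,(P-P')\,L_J(P')^\top.\tag{A.1}$$

**Lemma A.2 (Forgetting).** *For every $b>0$ there are $c>0$ and $\rho\in(0,1)$ with the following property. Let $P_t,P'_t\in\mathbb S$ be driven by the same arbitrary sets $J_0,\dots,J_{N-1}$. If $\|P_t\|\le b$ for all $t\le N$ and $\|P'_0\|\le b$, then $\|P_N-P'_N\|\le c\rho^N$.*

*Proof.* Write $L_t=L_{J_t}(P_t)$ and $G_t=A\Pi_{J_t}(P_t)\Omega_{J_t}^{1/2}$. The Joseph form of the update is
$$L_t=A-G_t\Omega_{J_t}^{1/2},\qquad P_{t+1}=L_tP_tL_t^\top+G_tG_t^\top+Q.\tag{A.2}$$
Fix a vector $z_N$ and define $z_t=L_t^\top z_{t+1}$ backwards in time. Set $d_t=|G_t^\top z_{t+1}|^2+|Q^{1/2}z_{t+1}|^2$. By (A.2),
$$d_t=z_{t+1}^\top P_{t+1}z_{t+1}-z_t^\top P_tz_t,$$
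so $\sum_{t<s}d_t\le b|z_s|^2$ for every $s\le N$.

By stabilizability, $A=D+Q^{1/2}K$ with $D$ stable. Hence $z_t=D^\top z_{t+1}+e_t$, where
$$e_t=K^\top Q^{1/2}z_{t+1}-\Omega_{J_t}^{1/2}G_t^\top z_{t+1},\qquad|e_t|^2\le c_1d_t.$$
Since $\sum_k\|D^k\|<\infty$, Young's convolution inequality gives
$$\sigma_s:=\sum_{t\le s}|z_t|^2\le c_2|z_s|^2\qquad(s\le N),$$
with $c_2\ge2$ depending only on $b$ and the model. Thus $\sigma_{s-1}=\sigma_s-|z_s|^2\le(1-1/c_2)\sigma_s$. For $\Phi_N=L_{N-1}\cdots L_0$, it follows that
$$\|\Phi_N\|^2\le c_2(1-1/c_2)^N.\tag{A.3}$$
The same bound holds at every earlier time.

The Kalman gain minimizes the error covariance. Using the gain $G_t$ for the second filter therefore gives $P'_{t+1}\preceq L_tP'_tL_t^\top+G_tG_t^\top+Q$. By induction,
$$P'_t\preceq P_t+\Phi_t(P'_0-P_0)\Phi_t^\top,$$
so $\|P'_t\|\le b(1+c_2)$. Hence (A.3) also holds, with another constant, for the product $\Phi'_N$ along the second sequence. Finally, (A.1) gives $P_N-P'_N=\Phi_N(P_0-P'_0)\Phi_N'^\top$. ∎

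For a word $w=(B_0,\dots,B_{N-1})$, write $F_w=F_{\pi(B_{N-1})}\circ\cdots\circ F_{\pi(B_0)}$. This map does not depend on $\theta$.

Fix $\Theta$ and its set $\mathcal K$. For $U\subseteq(-\Theta,\Theta)^q$, let $\mathcal W_N(U)$ be the set of words of length $N$ generated by $\theta$-trajectories with $\theta\in U$ and $P_0\in\mathcal K$. Apply Lemma A.2 with $P'_0=0$. On any such trajectory, for $t\ge N$,
$$\|P_t-F_w(0)\|\le c\rho^N,\qquad w=(B_{t-N},\dots,B_{t-1})\in\mathcal W_N(U).\tag{A.4}$$
The constants $c$ and $\rho$ depend on $\Theta$ but not on $U$.

## B Proof of Theorem 3.1

For $i\in[q]$ and a finite set $W$ of words, define
$$V(i,W)=\{\vartheta\in\mathbb R:\text{ some }P\in\mathbb S\text{ has }h_i(F_w(P))=\vartheta\text{ for all }w\in W\}.$$
Let $E$ be the union of those sets $V(i,W)$ that have exactly one element. There are countably many pairs $(i,W)$, so $E$ is countable.

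If the data are algebraic, the Tarski–Seidenberg theorem shows that each $V(i,W)$ is semialgebraic over the real algebraic numbers. A singleton of this kind consists of an algebraic number, which proves the last claim of the theorem.

**Lemma B.1.** *Let $P_{t+1}=F_{\pi(B_t)}(P_t)$ be a bounded sequence in $\mathbb S$. If $h_i(P_t)=\vartheta$ for infinitely many $t$, then $\vartheta\in E$.*

*Proof.* Let $\mathcal I$ be the set of these times, and put $w_t=(B_0,\dots,B_{t-1})$. Each $F_J$ maps $\mathbb S$ into itself and is rational, with denominator $\det(I+P\Omega_J)\ge1$ on $\mathbb S$. Hence $h_i\circ F_{w_t}=f_t/g_t$ for polynomials $f_t,g_t$, where $g_t$ has no zero on $\mathbb S$.

Consider the polynomials
$$f_t(P')-\vartheta'g_t(P'),\qquad t\in\mathcal I,$$
in the variables $(P',\vartheta')$. By the Hilbert basis theorem, the ideal they generate is already generated by those with $t$ in a finite set $\mathcal I_0\subset\mathcal I$. Put $W=\{w_t:t\in\mathcal I_0\}$. Then $\vartheta\in V(i,W)$, with witness $P_0$.

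Let $\vartheta'\in V(i,W)$ have witness $P'$. The pair $(P',\vartheta')$ is a zero of the generators, and therefore of the whole family. Thus $h_i(F_{w_t}(P'))=\vartheta'$ for all $t\in\mathcal I$.

Lemma A.2 gives $\|F_{w_t}(P')-P_t\|\to0$, and $h_i$ is uniformly continuous on bounded subsets of $\mathbb S$. Letting $t\to\infty$ in $\mathcal I$ yields $\vartheta'=\vartheta$. Hence $V(i,W)=\{\vartheta\}$. ∎

**Lemma B.2.** *Suppose that $\theta\in(-\Theta,\Theta)^q$ has no coordinate in $E$. For every $\eta>0$ there is an open neighborhood $U\subseteq(-\Theta,\Theta)^q$ of $\theta$ with $|\mathcal W_N(U)|=O(e^{\eta N})$.*

*Proof.* Put $\alpha=\eta/(2q\log2)$.

*Step 1: ties are uniformly sparse.* Let $\mathcal T$ be the space of $\theta$-trajectories starting in $\mathcal K$, with the product topology. The conditions (2.3) are closed, so $\mathcal T$ is compact. The time shift maps it into itself.

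Let $O_\ell\subseteq\mathcal T$ consist of the trajectories with at most $\alpha\ell$ ties in $[0,\ell)$. This set is open, because the absence of a tie at a given time is an open condition. By Lemma B.1, each trajectory has finitely many ties, so the sets $O_\ell$, $\ell\ge1$, cover $\mathcal T$. By compactness, those with $\ell\le\ell_0$ suffice for some $\ell_0$.

For any trajectory, we can therefore cut $[0,k)$ into consecutive blocks with tie density at most $\alpha$, leaving a remainder shorter than $\ell_0$. Fix an integer $k\ge\ell_0/\alpha$. Then every trajectory in $\mathcal T$ has at most $2\alpha k$ ties in $[0,k)$.

*Step 2: small sets generate few words.* The words of length $k$ generated from one point $P\in\mathcal K$ at threshold $\theta$ are the leaves of a tree. The tree branches only at ties, into at most $2^q$ children, and each path has at most $2\alpha k$ branchings. It thus has at most $2^{2q\alpha k}=e^{\eta k}$ leaves.

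For each of the finitely many words of length $k$, the set of pairs $(P',\theta')$ that can generate it is closed. Hence all pairs sufficiently near $(P,\theta)$ generate only words that $(P,\theta)$ generates.

Cover $\mathcal K\times\{\theta\}$ by finitely many product neighborhoods of this kind. Let $U$ be the intersection of their second factors with $(-\Theta,\Theta)^q$, and let $r>0$ be a Lebesgue number for their first factors. From any subset of $\mathcal K$ of diameter below $r$, all thresholds in $U$ together generate at most $e^{\eta k}$ words of length $k$.

*Step 3: long words end in small sets.* Choose $N_0$ with $2c\rho^{N_0}<r$. For $N\ge N_0$, (A.4) shows that all trajectories generating a given $w\in\mathcal W_N(U)$ have $P_N$ in one subset of $\mathcal K$ of diameter below $r$. By Step 2,
$$|\mathcal W_{N+k}(U)|\le e^{\eta k}|\mathcal W_N(U)|.$$
Iterating proves the lemma. ∎

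To finish the proof of Theorem 3.1, choose $\Theta>\|\theta\|_\infty$. All trajectories from a bounded set are in $\mathcal K$ by some time $t_1$. They generate at most $2^{qt_1}|\mathcal W_{N-t_1}(U)|=O(e^{\eta N})$ schedules of length $N$, and $\eta>0$ is arbitrary. ∎

## C Proof of Theorem 3.2

### C.1 The exceptional set

Fix integers $\Theta,l\ge1$, and take $\rho$ from (A.4). Consider the points of $(-\Theta,\Theta)^q$ with no coordinate in $E$. By Lemma B.2 and the Lindelöf property, they are covered by a countable family $\mathcal U_{\Theta,l}$ of open sets $U$ satisfying
$$|\mathcal W_N(U)|=O(\rho^{-N/l}).$$

The statistics are Lipschitz on bounded subsets of $\mathbb S$. In the setting of (A.4), we thus have
$$h_i(P_t)\in\mathcal J_{i,w}:=\big[h_i(F_w(0))-c'\rho^N,\ h_i(F_w(0))+c'\rho^N\big],\tag{C.1}$$
where $c'$ is independent of $N$ and $U$. Define
$$Z_N(U)=\bigcup_{i\le q}\ \bigcup_{w\in\mathcal W_N(U)}\mathcal J_{i,w},\qquad Z(U)=\bigcap_{N_0}\bigcup_{N\ge N_0}Z_N(U).$$
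For $s>1/l$, the series $\sum_Nq\,|\mathcal W_N(U)|\,(2c'\rho^N)^s$ converges. Its tails correspond to covers of $Z(U)$ by arbitrarily short intervals, so $\dim_HZ(U)\le1/l$.

Let $Z^{(l)}$ be the union of the sets $Z(U)$ over all $\Theta$ and all $U\in\mathcal U_{\Theta,l}$. This union is countable, so $\dim_HZ^{(l)}\le1/l$. Put
$$Z=E\ \cup\ \bigcap_{l_0}\bigcup_{l\ge l_0}Z^{(l)}.$$
Then $\dim_HZ\le1/l_0$ for every $l_0$, and hence $\dim_HZ=0$.

### C.2 Statements 1–3

Suppose that no coordinate of $\theta$ lies in $Z$. Each coordinate lies in only finitely many $Z^{(l)}$, so some $Z^{(l)}$ contains none of them. Choose $\Theta>\|\theta\|_\infty$ and a set $U\in\mathcal U_{\Theta,l}$ containing $\theta$. Each coordinate lies in only finitely many $Z_N(U)$, so we can fix $N$ such that $Z_N(U)$ contains none.

The set $Z_N(U)$ is closed. Hence there is an open box $U'\subseteq U$ around $\theta$ whose sides are all disjoint from $Z_N(U)$.

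Take any $\theta'\in U'$ and any $\theta'$-trajectory. Once it has spent $N$ steps in $\mathcal K$, (C.1) holds with $w$ equal to its last $N$ letters. The interval $\mathcal J_{i,w}$ lies strictly above or strictly below the $i$-th side of $U'$. Therefore
$$B_t=\Lambda(w):=\{i:h_i(F_w(0))>\theta_i\}.$$
This proves statement 1 throughout $U'$.

The window of the last $N$ letters now evolves by a fixed map on a finite set. Thus $(B_t)$ is eventually periodic, and only finitely many periodic patterns are possible.

Suppose that $B_{t+p}=B_t$ and $P_t\in\mathcal K$ for all $t\ge t_0$. Lemma A.2, started from $P_{t_0}$ and $P_{t_0+p}$, gives
$$\|P_{t+p}-P_t\|\le c\rho^{t-t_0}.$$
Hence $\bar P_t=\lim_kP_{t+kp}$ exists, and $\|P_t-\bar P_t\|=O(\rho^t)$. Together with the periodic letters, this limit is a $\theta'$-trajectory because (2.3) is closed. By Lemma A.2, two periodic trajectories with the same letters coincide. This proves statement 2 throughout $U'$.

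Finally, a periodic trajectory for any threshold in $U'$ lies in $\mathcal K$. By (C.1) and periodicity, all its values $h_i(P_t)$ lie in $Z_N(U)$. Its comparisons in (2.3) therefore have the same outcomes for every threshold in $U'$. This proves statement 3. ∎

## D Proof of Theorem 3.4

The covariance bound is Lemma A.1 with $\Theta=e^{2\epsilon}$. Below, $c_1,c_2,c_3$ depend only on the model, and $O(1)$ means bounded in $T$.

Rescale the readings so that $R_j=1$. The schedule is deterministic, so the vector $Y$ of readings received before time $T$ is Gaussian. Its covariance is $I+\Sigma$, where $\Sigma$ is the covariance of the noiseless readings. The information gain is
$$\mathcal I_T=I(x_0,\dots,x_T;Y)=\tfrac12\log\det(I+\Sigma).$$
By the chain rule, $\mathcal I_T$ is the sum over transmissions of $\frac12\log h_{j,S}(P_t)$, with $S=J_t\cap[j-1]$.

Choose coordinates $x=(x^s,x^u)$ in which $A=\operatorname{diag}(A_s,A_u)$, with $A_s$ and $A_u^{-1}$ stable. If there is no unstable block, omit its terms below. The unconditional covariance of $x^u_T$ is
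$$V_T=A_u^T\,\Gamma_T\,(A_u^T)^\top,\qquad\Gamma_T=P_0^{uu}+\sum_{k=1}^TA_u^{-k}Q^{uu}(A_u^{-k})^\top.$$
Stabilizability makes the unstable block controllable, so $\Gamma_T$ has a positive definite limit. Since $\log|\det A_u|=\mathsf H$, for every fixed $a>0$ we have
$$\tfrac12\log\det V_T=T\mathsf H+O(1),\qquad\tfrac12\log\det(I+aV_T)=T\mathsf H+O(1)\tag{D.1}$$
as $T\to\infty$.

*Statement 1.* Solving the unstable recursion backwards gives
$$x_t^u=A_u^{t-T}x_T^u-\sum_{k=t}^{T-1}A_u^{t-k-1}w_k^u.$$
The noiseless readings therefore have the form $\mathcal Ox_T^u+\zeta$. There are at most $m$ readings per step, and both $A_s^k$ and $A_u^{-k}$ decay geometrically. Hence $\|\mathcal O\|^2\le c_1$ and $\operatorname{tr}\operatorname{Cov}(\zeta)\le c_2M_T+O(1)$.

We have $\Sigma\preceq2\mathcal OV_T\mathcal O^\top+2\operatorname{Cov}(\zeta)$. Also, $\log\det(I+X+X')\le\log\det(I+X)+\operatorname{tr}X'$ for $X,X'\succeq0$. Each transmission contributes at least $\epsilon$ to $\mathcal I_T$, so (D.1) yields
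$$\epsilon M_T\le\mathcal I_T\le T\mathsf H+c_2M_T+O(1).$$
Rearranging gives the rate bound.

*Statement 2.* By data processing, (D.1) and the boundedness of $P_T$,
$$\mathcal I_T\ge I(x_T^u;Y)=\tfrac12\log\det V_T-\tfrac12\log\det P_T^{uu}\ge T\mathsf H-O(1).$$
Every sufficiently late transmission contributes at most $\frac12\log(1+\|C_j\|^2\|P_t\|)\le\beta+c_3$. Hence $(\beta+c_3)M_T\ge T\mathsf H-O(1)$. ∎

## E Proof of Theorem 4.1

Block diagonal covariances remain block diagonal. Over two steps, the upper block is tested by sensor 1, moves to the lower position, is tested by sensor 2, and returns through $P\mapsto A_0PA_0^\top+Q_0$. Its values at even times therefore evolve autonomously. We take the initial lower block to be $I$.

Write the upper block as $I+\operatorname{diag}(X,0)$, where
$$X=b\begin{pmatrix}u&1\\1&v\end{pmatrix},\qquad0<b\le b_0,\quad|u|\le1,\quad|v|\le v_0.$$
Sensor 1 transmits exactly when $u>0$. The variance then tested by sensor 2 is $11/4+O(b)$ if sensor 1 transmitted, and $3+O(b)$ otherwise. For small $b_0$, exactly one of the two sensors acts on this block.

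At $X=0$, using sensor $j$ alone gives the posterior $I-a_ja_j^\top/4$, because $R_j+|a_j|^2=4$. Moreover $A_0a_1=A_0a_2=(4/5,0,0)^\top$. Direct calculation gives
$$A_0(I-a_ja_j^\top/4)A_0^\top+Q_0=I\qquad(j=1,2).$$
The third row of $A_0$ vanishes, so deviations from $I$ stay in the leading $2\times2$ block. The leading block of $A_0(I-a_ja_j^\top/4)$ is
$$L_\pm=\frac15\begin{pmatrix}3&\mp1/2\\0&1\end{pmatrix},$$
with the upper sign for $j=1$. By (A.1), the deviation two steps later is
$$X^+=L_\pm XL_\pm^\top+O(b^2)=\frac b{25}\left[\begin{pmatrix}9u\mp3+v/4&3\mp v/2\\3\mp v/2&v\end{pmatrix}+O(b)\right],$$
with absolute implied constants. In coordinates,
$$b^+=\frac b{25}\Big(3\mp\frac v2+O(b)\Big),\qquad v^+=\frac{v+O(b)}{3\mp v/2+O(b)},\qquad u^+=3u\mp1+O(|v|+b).$$
Fix $v_0$ sufficiently small, and then $b_0$ sufficiently small in terms of $v_0$. We obtain
$$0<b^+\le b_0,\qquad|v^+|\le v_0,\qquad|u^+-(3u\mp1)|\le0.1.\tag{E.1}$$

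Start from $b=b_0$ and $v=0$, with the initial value of $u$ ranging over $I_0=[-0.6,0.6]$. Let $u_t$ be the value of $u$ at time $2t$. We construct nested compact intervals $I_t\subseteq I_0$ with three properties:

- on $I_t$, the first $t$ even-time decisions of sensor 1 are $s_0,\dots,s_{t-1}$;
- the bounds on $b$ and $v$ hold at time $2t$;
- $u_t$ is continuous on $I_t$, and its range contains $[-0.6,0.6]$.

Given $I_t$, choose a compact subinterval $I_{t+1}$ that $u_t$ maps onto $[0.1,0.6]$ if $s_t=1$, or onto $[-0.6,-0.1]$ if $s_t=0$. A single branch applies on $I_{t+1}$, so $u_{t+1}$ is continuous there. The map $3u-1$ sends the first target interval onto $[-0.7,0.8]$, and $3u+1$ sends the second onto $[-0.8,0.7]$. By (E.1) and the intermediate value theorem, the three properties persist. Any point of $\bigcap_tI_t$ realizes $(s_t)$, and $\|P_0-I\|\le1/2$ for small $b_0$.

For small $b_0$, the $(4,4)$ entry of $P_{2t+1}$ is at most $0.8$ when $s_t=1$ and at least $0.9$ when $s_t=0$. If $P_t$ converged to a sequence of period $p$, then $P_{2(t+p)+1}-P_{2t+1}\to0$. This would force $s_{t+p}=s_t$ for all large $t$. ∎
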